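# The Attainable Convergence Times of Anytime Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Given a prior $\mu$ on a large set of strategies, how soon can a bandit algorithm come within $\delta$ of all but an $\varepsilon$-fraction of them, for every $\varepsilon$ and $\delta$ at once? Kleinberg [9] introduced this question and called the required number of trials, $\tau(\varepsilon,\delta)$, the *convergence time* of an *anytime* algorithm. He constructed anytime algorithms for every probability space. He also proved that a *perfect* algorithm, one with $\tau\le\varepsilon^{-1}\mathrm{poly}(\log(1/\varepsilon),1/\delta)$, cannot exist for every space [9, Theorems 3.1 and 5.1]. These results do not say which spaces have a perfect algorithm, or which convergence times a given space allows. His guarantees for general spaces also require an oblivious adversary.

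We determine the attainable convergence times for each prior, against both oblivious and adaptive adversaries. In both cases the answer is the inequality

$$\max_{0\le i\le m}\tau(\varepsilon_i,\delta_i)\ \ge\ \frac{\kappa}{\delta_0}\sum_{i=1}^m\frac1{\delta_i},\tag{$*$}$$

where $\kappa>0$ is a constant. Against oblivious adversaries it must hold whenever the space contains disjoint sets of measures exceeding $\varepsilon_0,\dots,\varepsilon_m$. Against adaptive adversaries it must hold whenever, for each $i$, no $i$ points carry measure $1-\varepsilon_i$ or more. These conditions are also sufficient, up to constant factors.

There are two qualifications. Sufficiency uses a mild growth assumption on $\tau$ as a function of $\delta$. It also adds a term of order $\delta^{-2}$ to the convergence time in the adaptive case, and $\delta^{-2}\log(1/\delta)$ in the oblivious case. The term $\delta^{-2}$ is needed even for two strategies. We do not know whether the logarithm is needed.

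The characterization sharpens Kleinberg's non-existence theorem as follows. Write $\mu_1\ge\mu_2\ge\cdots$ for the masses of the atoms of $\mu$.

- Against oblivious adversaries, a perfect algorithm exists if and only if $\mu$ is purely atomic and $\sum_j\mu_j^p<\infty$ for some $p<1$.
- Against adaptive adversaries, the same holds with $p<1/2$. If $\mu$ is not purely atomic, there is no anytime algorithm at all.
- On an atomless space with an oblivious adversary, the best $f$ for which $\varepsilon^{-1}\log^d(e/\varepsilon)f(\delta)$ is attainable is $\exp(\Theta(\delta^{-1/d}))$. The results of [9] rule out a polynomial $f$ valid on all spaces, and give $f=\exp(O(1/\delta))$ for $d=3$.

For example, the prior $\mu_j\propto j^{-s}$ has a perfect algorithm against oblivious adversaries for all $s>1$, but against adaptive adversaries only for $s>2$.

The closest later work is by Lattimore [12]. For finitely many stochastic arms and a known horizon $n$, he showed that per-arm regret bounds $B_i$ are attainable essentially when $B_i\gtrsim\min\{n,\sum_{j\ne i}n/B_j\}$. Inequality $(*)$ has this form, and our oblivious lower bound is his argument applied to sets of strategies. Zhu and Nowak [16], building on Hadiji [5], found the trade-off up to logarithmic factors for stochastic bandits with an unknown number of best arms. That setting corresponds to a uniform prior; see also [7, 8]. Smoothed benchmarks, which we use as a tool, were studied with similar trade-offs in [10, 15]. None of these papers gives a criterion for an arbitrary prior. Hanneke and Wang [6] characterize learnability for noisy bandits over a function class and find that the two kinds of adversary are equivalent there. For Kleinberg's benchmark they are not.

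Two steps carry most of the work. The adaptive lower bound uses a fixed point to tune an adversary to the algorithm on all parts of the space simultaneously. It borrows from [3] the device of withdrawing a strategy's advantage once the strategy has been played. The oblivious upper bound converts $(*)$ into a single sampling measure, and then competes with all measures of bounded density without a logarithmic loss. It discards sampled strategies by a random-walk test, an idea familiar from biased-coin search [4]. Challengers and pools also appear in memory-limited learning [1, 14]. We use the potential of Audibert and Bubeck [2] and the implicit-exploration estimator analyzed by Neu [13].

Section 2 gives definitions. Section 3 states the characterization and derives its consequences. Section 4 constructs the algorithms, and Section 5 proves the lower bounds.

## 2 Definitions

### 2.1 Regret and convergence time

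The strategy set $\mathcal S$ is a standard Borel space with a probability measure $\mu$. In trial $t$ the adversary chooses a cost function $c_t:\mathcal S\to[0,1]$, while the algorithm chooses $x_t$ and then observes only $c_t(x_t)$. Both may randomize. An *adaptive* adversary sees $x_1,\dots,x_{t-1}$, and an *oblivious* one does not. All maps are jointly measurable, and logarithms are natural. For a strategy $x$ and a probability measure $\pi$, put

$$R(x,T)=\mathbf E\sum_{t=1}^T\big(c_t(x_t)-c_t(x)\big),\qquad R(\pi,T)=\int R(x,T)\,d\pi(x).$$

Let $\bar\delta=1/320$. A *rate* is a function $\tau:(0,1/2]\times(0,\bar\delta]\to[1,\infty)$.

**Definition 2.1. (Convergence time)** *An algorithm has convergence time $\tau$ against a class of adversaries if, for every adversary in the class, every $(\varepsilon,\delta)$, and every integer $T\ge\tau(\varepsilon,\delta)$,*
$$\mu\{x:R(x,T)\ge\delta T\}\le\varepsilon.$$
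*We then call $\tau$ attainable and the algorithm anytime. The algorithm is perfect if $\tau\le\varepsilon^{-1}\mathrm{poly}(\log(1/\varepsilon),1/\delta)$.*

The exceptional set may depend on $T$, as it does in the discussion following Definition 2.5 of [9] and in the proofs there.

### 2.2 Conditions on rates

We pad the sequence $\mu_1\ge\mu_2\ge\cdots$ with zeros if necessary. Let $P(\varepsilon)$ be the largest number of disjoint sets of measure greater than $\varepsilon$. Let $N(\varepsilon)$ be the least size of a finite set of measure at least $1-\varepsilon$, or $\infty$ if there is none. Thus $N(\varepsilon)>i$ exactly when $1-\mu_1-\dots-\mu_i>\varepsilon$.

**Definition 2.2. (Packing and covering conditions)** *A rate satisfies the packing condition with constant $\kappa$ if $(*)$ holds for every list $(\varepsilon_i,\delta_i)_{i=0}^m$ for which there are disjoint sets $A_i$ with $\mu(A_i)>\varepsilon_i$. It satisfies the covering condition with constant $\kappa$ if $(*)$ holds for every list with $N(\varepsilon_i)>i$ for all $i$.*

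**Definition 2.3. (Regular rate)** *For $\beta\in(1,2]$, a rate is $\beta$-regular if $\delta^\beta\tau(\varepsilon,\delta)$ is nonincreasing in $\delta$ for each $\varepsilon$.*

## 3 Characterization of the attainable rates

In both theorems, $C$ depends only on $\beta$ and $\kappa$. In particular it does not depend on $\mu$.

**Theorem 3.1.** *Against oblivious adversaries:*

1. *Every attainable rate satisfies the packing condition with $\kappa=1/272$.*
2. *If a $\beta$-regular rate $\tau$ satisfies the packing condition with some $\kappa>0$, then $\max\{\tau(\varepsilon,\delta/C),\,C\delta^{-2}\log(1/\delta)\}$ is attainable.*

**Theorem 3.2.** *Against adaptive adversaries:*

1. *If $\tau$ is attainable, then the rate $\tau(\varepsilon/16,\delta)$ satisfies the covering condition with $\kappa=2^{-19}$.*
2. *If a $\beta$-regular rate $\tau$ satisfies the covering condition with some $\kappa>0$, then $\max\{\tau(\varepsilon,\delta/C),\,C\delta^{-2}\}$ is attainable.*

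The proofs occupy Sections 4 and 5. As a first example, take $\mu$ uniform on $K\ge4$ points. Theorem 3.2 gives $\tau(1/32,\delta)=\Omega(K/\delta^2)$. Against an adaptive adversary, being allowed to ignore a small constant fraction of the strategies therefore saves only a constant factor.

**Corollary 3.1.** *Let $a>0$, $b>2$ and $q=a(1-1/b)$. A rate $O(\varepsilon^{-a}\delta^{-b})$ is attainable against oblivious adversaries if and only if $P(\varepsilon)=O(\varepsilon^{-q})$. It is attainable against adaptive adversaries if and only if $N(\varepsilon)=O(\varepsilon^{-q})$.*

*Proof.* For necessity, apply $(*)$ to $(\varepsilon_0,\delta_0)=(1/4,\bar\delta\varepsilon^{a/b})$ and $m$ copies of $(\varepsilon,\bar\delta)$. The covering condition allows any $m<N(\varepsilon)$. The packing condition allows $m=\lfloor P(\varepsilon)/2\rfloor$, because the lighter half of a packing leaves measure at least $1/2$ for $A_0$. In both cases we get $m\varepsilon^{-a/b}=O(\varepsilon^{-a})$.

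For sufficiency, take $\tau=\varepsilon^{-a}\delta^{-b}$, which is $2$-regular, and let $T$ be the left side of $(*)$. An index with $\delta_i\le\delta$ has $\varepsilon_i\ge\varepsilon':=(T\delta^b)^{-1/a}$. The number of such indices is at most $P(\varepsilon')$ or $N(\varepsilon')$ respectively, which is $O(T^{1-1/b}\delta^{b-1})$. Since $b>2$, summing over dyadic $\delta$ gives $\sum_i1/\delta_i=O(T^{1-1/b})$. Also $1/\delta_0\le T^{1/b}$, so $(*)$ holds. ∎

**Corollary 3.2.** *A perfect algorithm against oblivious adversaries exists if and only if $\mu$ is purely atomic and $\sum_j\mu_j^p<\infty$ for some $p\in(0,1)$. Against adaptive adversaries the same holds with $p\in(0,1/2)$. An anytime algorithm against adaptive adversaries exists if and only if $\mu$ is purely atomic.*

*Proof.* A perfect rate is $O(\varepsilon^{-a}\delta^{-b})$ for some $b>2$ and all $a>1$. Every rate $O(\varepsilon^{-1}\delta^{-b})$ is perfect. By Corollary 3.1, a perfect algorithm therefore exists exactly when $P(\varepsilon)$, respectively $N(\varepsilon)$, is $O(\varepsilon^{-q})$ for some $q\in(0,1)$.

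Suppose $P$ obeys such a bound. An atomless part would give $P(\varepsilon)=\Omega(1/\varepsilon)$, so there is none. Moreover $j\le P(\mu_j/2)$ when $\mu_j>0$, so $\mu_j=O(j^{-1/q})$ and any $p\in(q,1)$ works. Conversely, for purely atomic $\mu$, subadditivity of $z^p$ gives $P(\varepsilon)\varepsilon^p\le\sum_j\mu_j^p$.

The bound on $N$ is equivalent to $1-\mu_1-\dots-\mu_j=O(j^{-1/q})$. This forces $\mu$ to be purely atomic and gives $j\mu_{2j}=O(j^{-1/q})$, so any $p\in(q/(1+q),1/2)$ works. Conversely, $\sum\mu_j^p<\infty$ gives $\mu_j=O(j^{-1/p})$. For purely atomic $\mu$ this yields the tail bound with $q=p/(1-p)<1$.

Finally, if $\mu$ has an atomless part then $N(\varepsilon)=\infty$ for small $\varepsilon$, and $(*)$ fails as $m\to\infty$. Otherwise, run on the atoms Kleinberg's anytime algorithm for $\mathbb N$, whose guarantee holds against adaptive adversaries [9, Corollary 4.1]. ∎

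**Corollary 3.3.** *Let $d\ge1$. Against oblivious adversaries, the rate $\varepsilon^{-1}\log^d(e/\varepsilon)f(\delta)$ is attainable on every space for some $f(\delta)=\exp(O(\delta^{-1/d}))$. On an atomless space it requires $f(\delta)=\exp(\Omega(\delta^{-1/d}))$ as $\delta\to0$.*

*Proof.* Take $f(\delta)=\delta^{-2}\exp(\delta^{-1/d})$ and let $T$ be the left side of $(*)$. Then $1/\delta_i\le\log^dT$ for all $i$. If $\varepsilon_i\le T^{-1/4}$, then also $1/\delta_i\le4^dT\varepsilon_i/\log^dT$. Since $\sum\varepsilon_i\le1$, there are at most $T^{1/4}$ other indices. Hence $\sum1/\delta_i=O(T/\log^dT)$, and Theorem 3.1 applies.

For the lower bound, apply $(*)$ to $(1/4,\delta)$ and $m$ copies of $(1/(4m),\bar\delta)$. This gives
$$\max\{O(f(\delta)),\ 4m\log^d(4em)f(\bar\delta)\}\ge\kappa m/\delta.$$
Choose $m=\lfloor\exp(c\delta^{-1/d})\rfloor$ with $c>0$ small enough that the second term is below $\kappa m/\delta$ for small $\delta$. Then $f(\delta)=\Omega(m)$. ∎

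**Corollary 3.4.** *For every $b>2$ and every space, the rate $O\big((\varepsilon\delta)^{-b/(b-1)}+\delta^{-b}\big)$ is attainable against oblivious adversaries.*

*Proof.* The rate $(\varepsilon\delta)^{-b/(b-1)}+\delta^{-b}$ is $b/(b-1)$-regular. With $T$ as before, $1/\delta_0\le T^{1/b}$ and $1/\delta_i\le\varepsilon_iT^{1-1/b}$. So $(*)$ holds with $\kappa=1$. ∎

For the same $b$, the algorithms of [9] have exponent $b/(b-2)$ in $1/\varepsilon$. By Corollary 3.1, the exponent $b/(b-1)$ is optimal on atomless spaces. It agrees with the stochastic trade-off of [16].

## 4 Construction of the algorithms

### 4.1 A potential function

Fix a horizon $n$. For $L\in\mathbb R^m$ define

$$\Phi(L)=\max_{\lambda<\min_iL_i}\Big(\lambda-\sum_i\frac n{L_i-\lambda}\Big).$$

At the maximizer $\lambda(L)$, the numbers $p_i(L)=n/(L_i-\lambda(L))^2$ sum to one. We have

$$\Phi(L)\le\min_iL_i,\qquad \lambda(L)-\Phi(L)=\sum_i\sqrt{np_i}\le\sqrt{nm}.\tag{4.1}$$

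For a vector $g\ge0$, keep $\lambda$ fixed and use $1/z-1/(z+g_i)\ge g_i/z^2-g_i^2/z^3$. This gives

$$\Phi(L+g)-\Phi(L)\ge\sum_ip_ig_i-n^{-1/2}\sum_ip_i^{3/2}g_i^2.\tag{4.2}$$

The next lemma uses per-strategy shifts in the spirit of [12].

**Lemma 4.1.** *Given finitely many strategies with weights $v_j\ge1$, there is an algorithm with $R(j,T)\le2n/v_j+5\sum_iv_i$ for all $j$, all $T\le n$ and all adaptive adversaries.*

*Proof.* Start with $L_j=n/v_j$. Taking $\lambda=0$ shows that $\Phi\ge-\sum v_i$ initially. In each trial, draw $x_t$ from $p(L)$ and add $g_j=c_t(j)\mathbf 1\{x_t=j\}/p_j+1/v_j$ to each $L_j$.

Given the past and $c_t$, we have $\mathbf Eg_j^2\le4/p_j$. By (4.2), the expected increase of $\Phi$ is at least
$$\sum_jp_jc_t(j)+\sum_j\Big(\frac{p_j}{v_j}-4\sqrt{\frac{p_j}n}\Big)\ \ge\ \sum_jp_jc_t(j)-\frac4n\sum_jv_j.$$
After $T$ trials, $\mathbf E\Phi\le\mathbf EL_j\le\mathbf E\sum_tc_t(j)+2n/v_j$. Combining these bounds proves the lemma. ∎

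### 4.2 Competing with all measures of bounded density

**Theorem 4.1.** *Let $n\ge3$, let $H\ge\sqrt{n\log n}$ be an integer, and let $\nu$ be a probability measure. There is an algorithm such that, for every oblivious adversary, every $T\le n$, every $G\ge1$ and every probability measure $\pi\le G\nu$,*
$$R(\pi,T)=O(H+Gn/H).$$
*The implied constant is absolute.*

The algorithm replaces an observed cost $c$ by $\mathbf 1\{U_t\le c\}$, with $U_t$ independent and uniform on $[0,1]$. This preserves expected costs. After conditioning on the $U_t$ and the adversary's seed, we may assume that the $c_t$ are fixed and $\{0,1\}$-valued. Put

$$k=\lceil H^2/n\rceil,\qquad M=2k,\qquad u=\frac k{21H},\qquad B=48H.$$

Then $H\ge2$ and $\log n\le k\le2H^2/n$.

**Definition 4.1. (Challenger algorithm)** The algorithm keeps a *pool*, which is a list of strategies with numbers $L_i$. Initially the pool is one arbitrary strategy with $L_1=0$. It also keeps *challengers*, initially none. Each challenger is a strategy with an integer *score*, and challengers occupy distinct seats among $1,\dots,M$. In trial $t$, draw $J_t$ uniformly from $\{1,\dots,2M\}$.

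- If $J_t>M$, this is a *pool trial*. Play a pool member $I$ drawn from $p(L)$, observe its cost $a$, and add $a/(p_I+1/B)$ to $L_I$. If $a=1$, call the trial an *up-step* and do the following.
  1. Raise every score by 1. Admit new challengers with score 1, drawn from a Poisson process of intensity $u\nu$.
  2. If there are now at least $k$ challengers, *abort*: dismiss them all and never admit any more. The pool continues to operate.
  3. *Promote* the challengers of score $H$ in random order. Each leaves its seat and joins the pool with number $\lambda(L)+B$.
- If $J_t\le M$ and seat $J_t$ is occupied, play its occupant and subtract $M$ times the cost from its score. Dismiss it if the score is now at most 0.
- If $J_t\le M$ and seat $J_t$ is empty, play from $p(L)$ and ignore the cost.

Since $J_t$ is uniform, the law of the plays and scores does not depend on how seats are assigned. The analysis will choose convenient assignments.

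*Proof of Theorem 4.1.* Let $V_t$ be the number of up-steps through trial $t$, and let $m$ be the size of the pool after trial $T$. For a pool member $i$, let $\widehat C_i$ be the total added to $L_i$ after its promotion, through trial $T$.

**Claim 4.1.** *There is a random variable $Z\ge0$ such that every member $i$ promoted in a trial $\sigma\le T$ satisfies $V_T-V_\sigma\le\widehat C_i+Z$, and*
$$\mathbf E\sum_{t\le T}c_t(x_t)\le2\,\mathbf E[V_T-Z]+O(H).$$

*Proof.* By (4.2), a pool trial with cost $a$ increases $\Phi$ by at least $a-\zeta_t$, where $\zeta_t=1/(Bp_I)+1/\sqrt{np_I}$. Keeping $\lambda$ fixed shows that a promotion decreases $\Phi$ by at most $n/B$. If $\Phi^-$ is the potential just before $i$ is promoted, then (4.1) bounds the final potential by $\Phi^-+\sqrt{nm}+B+\widehat C_i$. The first assertion follows with
$$Z=B+\sqrt{nm}+nm/B+\sum_{\text{pool trials }t\le T}\zeta_t.$$
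For a pool of size $m'\le m$, the mean of $\zeta_t$ over $I$ is at most $m'/B+\sqrt{m'/n}$. Using $2\sqrt{nm}\le B+nm/B$, we get
$$\mathbf EZ\le2B+3n\,\mathbf Em/B.\tag{4.3}$$

Let $\ell_t$ be the mean of $c_t$ under $p(L)$. Given the past, trial $t$ is an up-step with probability $\ell_t/2$, and the score of a challenger $x$ changes by $(\ell_t-c_t(x))/2$ on average. The expected cost of the trial is
$$\ell_t-\frac1M\sum_{\text{challengers }x}\frac{\ell_t-c_t(x)}2.$$
The total change in a challenger's score is at least $-M$, and it equals $H-1$ if the challenger is promoted. The expected number of arrivals is at most $un$. Hence
$$\mathbf E\sum_{t\le T}c_t(x_t)\le2\,\mathbf EV_T+un-\frac{H-1}M(\mathbf Em-1).$$
Now $(H-1)/M\ge n/(8H)=6n/B$. Each of $un$, $n/B$ and $B$ is $O(H)$, so (4.3) completes the proof. ∎

We next introduce a counting device. Given a run, a strategy $x$ and a seat $j$, set
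$$Y_t=V_t-M\sum_{s\le t}\mathbf 1\{J_s=j\}c_s(x).$$
Imagine that a *virtual challenger* enters at every up-step $s$, without affecting the run. Its score is $1+Y_t-Y_s$ until it is dismissed at a score of at most 0 or promoted at score $H$. Two facts hold on every sample path.

**(V1)** At most $H$ virtual challengers are present at any moment. A newcomer's score is below those of all the others, and score differences never change, so the scores are distinct.

**(V2)** For every $\theta$, at least $Y_\theta-H$ virtual challengers enter before trial $\theta$ and are promoted by trial $\theta$. To see this, fix an integer $1\le y\le Y_\theta-H$ and take the last $s\le\theta$ with $Y_{s-1}<y$. The walk starts at 0 and rises in unit steps, so $Y_s=y$ and $s<\theta$. It stays at least $y$ through trial $\theta$, so the challenger entering at $s$ reaches score $H$.

**Claim 4.2.** *The probability of an abort is at most $1/n$.*

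*Proof.* Generate arrivals from a Poisson process on $\{1,\dots,n\}\times\mathcal S$, ignoring points at times when nobody is admitted. An abort in trial $t$ requires at least $k!$ ordered $k$-tuples of distinct challengers to be present at step 2 of that trial.

We use the multivariate Mecke formula [11, Theorem 4.4]. It says that the expectation of a sum over ordered tuples of distinct Poisson points is found by inserting a fixed tuple into the process and integrating against the intensity. The expected number of tuples above is therefore
$$u^k\sum_{s_1,\dots,s_k}\int\Pr\big(\text{inserted points }(s_i,z_i)\text{ are all present at step 2 of trial }t\big)\,d\nu^k(z).$$
Give the $i$th inserted point seat $k+i$, and put all other challengers in seats $1,\dots,k$. Until an inserted point is promoted or an abort occurs, the pool and the other challengers evolve as in the run without insertions.

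The event thus implies that, for each $i$, the virtual challenger of that run with strategy $z_i$, seat $k+i$ and entry time $s_i$ is present. By (V1), the sum over $s_1,\dots,s_k$ is at most $H^k$. An abort in trial $t$ has probability at most $(uH)^k/k!\le(e/21)^k\le e^{-2k}\le n^{-2}$. ∎

It remains to bound $\mathbf E[V_T-Z]$. Define
$$\gamma=\min\Big\{\frac uG,\frac1H\Big\},\qquad h_t(x)=\frac12\sum_{t<s\le T}c_s(x),\qquad F_t(x)=V_t+h_t(x),\qquad \bar h=\int h_0\,d\pi.$$
Then $\gamma\pi\le u\nu$ and $1/\gamma\le H+21Gn/H$. Note that $F_t(x)$ rises by at most 1 per trial, and $F_T(x)=V_T$.

Fix $r\ge4H$. Let $\theta(x)$ and $\theta'(x)$ be the first times in $\{0,\dots,T\}$ at which $F_t(x)$ exceeds $\bar h+r$ and $\bar h+2r$ respectively, or $\infty$ if it never does. Split the arrivals into independent Poisson processes of intensities $\gamma\pi$ and $u\nu-\gamma\pi$. Call an arrival $(t,x)$ *marked* if it belongs to the first process and $t<\theta(x)$. The condition $t<\theta(x)$ is determined before the arrivals of trial $t$.

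Define the *background run* by omitting all marked arrivals and putting the others in seats $1,\dots,k$. Couple the true run to it by adding the marked challengers in seats $k+1,\dots,2k$. The two runs have the same $V_t$ up to and including the first trial in which a marked challenger is promoted or the true run aborts. The coupling ends at that trial.

Let $\mathcal B$ record the entire background run, except that when $J_t\in\{k+1,\dots,2k\}$ it records only this fact. Below, $\theta$ and $\theta'$ are computed in the background run. Conditionally on $\mathcal B$:

- the unrecorded $J_t$ are independent and uniform on those $k$ seats;
- independently, the marked arrivals at each up-step $t$ are Poisson with intensity $\gamma\pi$ restricted to $\{x:t<\theta(x)\}$.

In particular, while the coupling lasts, each marked challenger individually moves with the law of a virtual challenger of the background run in seat $M$. Let $Y_t(x)$ be the walk for that seat, and put
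$$\eta(x)=\max_{t\le T}|Y_t(x)-F_t(x)+h_0(x)|,$$
with $F_t$ taken from the background run. The expression inside the absolute value is $\sum_{s\le t}(\frac12-M\mathbf 1\{J_s=M\})c_s(x)$. Its terms are independent and centered, with variance at most $k$. Doob's inequality gives
$$\mathbf E\,\eta(x)^2\le4kn\le8H^2.\tag{4.4}$$

**Claim 4.3.** *The probability that the coupling has not ended by the close of trial $T$, and that $V_T>\bar h+r$, is at most $e^{-\gamma r/2}+128H^2/r^2$.*

*Proof.* Condition on $\mathcal B$. Let $f_t(x,y)$ be the probability that a virtual challenger $x$ with score $y$ after trial $t$ is not promoted by trial $T$. Set $f_t=1$ for $y\le0$ and $f_t=0$ for $y=H$. Comparing scores along the same walk shows that $f_t$ is nonincreasing in $y$. Define
$$\Lambda_t=\gamma\sum_{\substack{t<s\le T\\ s\text{ an up-step}}}\int_{\{\theta(x)>s\}}\big(1-f_s(x,1)\big)\,d\pi(x),\qquad X_t=e^{-\Lambda_t}\prod_if_t(z_i,y_i).$$
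The product runs over the marked challengers present, with strategies $z_i$ and scores $y_i$. Set $X_t=0$ once the coupling ends.

We check that $X_t$ is a supermartingale. At an up-step, the existing factors are unchanged because $f_{t-1}(x,y)=f_t(x,y+1)$. The Poisson arrivals contribute an expected factor $e^{-(\Lambda_{t-1}-\Lambda_t)}$, which cancels the change in the exponential. An abort only decreases $X_t$.

When $J_t$ is unrecorded, put $\alpha_i=f_t(z_i,y_i)$ and $\alpha_i'=f_t(z_i,y_i-Mc_t(z_i))-\alpha_i\ge0$. At most one challenger is played, so the expected product is
$$\prod_i\alpha_i+\frac1k\sum_i\alpha'_i\prod_{j\ne i}\alpha_j\ \le\ \prod_i\Big(\alpha_i+\frac{\alpha'_i}k\Big)=\prod_if_{t-1}(z_i,y_i).$$
In all other trials $X_t$ is unchanged. Since $X_0=e^{-\Lambda_0}$, and $X_T=1$ if the coupling has not ended, that event has conditional probability at most $e^{-\Lambda_0}$.

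If $V_T>\bar h+r$ in the background run, then $\theta(x)\le T$ for every $x$, and $Y_{\theta(x)}(x)\ge\bar h+r-h_0(x)-\eta(x)$. By (V2),
$$\Lambda_0\ge\gamma(r-H-\bar\eta),\qquad\text{where }\bar\eta=\mathbf E\Big[\int\eta\,d\pi\ \Big|\ \mathcal B\Big].$$
This is at least $\gamma r/2$ unless $\bar\eta>r/4$. By (4.4) and the inequalities of Jensen and Markov, the latter event has probability at most $128H^2/r^2$. ∎

**Claim 4.4.** *The probability that, while the coupling lasts, some marked challenger $x$ is still present after trial $\theta'(x)$ is at most $128H^2/r^2$.*

*Proof.* Suppose a virtual challenger $x$ enters before $\theta=\theta(x)$ and is present after $\theta'=\theta'(x)$. Then $Y_{\theta'}-Y_\theta\le H-2$. Since $\theta\ge1$, we also have $F_{\theta'}-F_\theta>r-1$. Hence $\eta(x)\ge r/4$. By (V1), at most $H$ entry times qualify. The expected number of marked challengers in question is therefore at most $\gamma H\int\Pr(\eta(x)\ge r/4)\,d\pi(x)$. Apply (4.4) and $\gamma H\le1$. ∎

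Now work in the true run, without conditioning on $\mathcal B$. Let $x^*$ be the first marked challenger promoted, at the stopping time $\sigma$, and let $\widehat C$ be its subsequent estimated cost. In a later trial $t$ where its pool probability is $p$, this estimate grows by $c_t(x^*)/(p+1/B)$ with probability $p/2$.

Since $e^{1/(Bp+1)}\le1+1/(Bp)$, the exponential of $1/B$ times the increment has conditional mean at most $1+c_t(x^*)/(2B)$. Markov's inequality for the resulting supermartingale gives
$$\Pr\big(\sigma\le T,\ \widehat C>h_\sigma(x^*)+r\big)\le e^{-r/B}.\tag{4.5}$$

Suppose there is no abort, and none of the events in Claim 4.3, Claim 4.4 and (4.5) occurs. If no marked challenger is promoted, then $V_T\le\bar h+r$. Otherwise $\sigma\le\theta'(x^*)$, and Claim 4.1 gives
$$V_T-Z\le V_\sigma+\widehat C\le F_\sigma(x^*)+r\le\bar h+3r+1.$$
We have shown that for every $r\ge4H$,
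$$\Pr(\text{no abort},\ V_T-Z>\bar h+3r+1)\le e^{-\gamma r/2}+256H^2/r^2+e^{-r/B}.$$
Integrate over $r$. On the event of an abort, use $V_T-Z\le n$ and Claim 4.2. This yields $\mathbf E[V_T-Z]\le\bar h+O(H+1/\gamma)$. Since $2\bar h$ is the total cost of $\pi$, Claim 4.1 proves the theorem. ∎

### 4.3 From the conditions to anytime algorithms

Call a pair $(\varepsilon,\delta)$ *$n$-admissible* if $\tau(\varepsilon,\delta)\le n$. Define the measure
$$d\rho_\varepsilon(x)=\frac{d\mu(x)}{\max\{\varepsilon,\mu(\{x\})\}}.$$
If $\mu(A)>\varepsilon$, then $\rho_\varepsilon(A)\ge1$: either $A$ contains an atom heavier than $\varepsilon$, or $\rho_\varepsilon=\mu/\varepsilon$ on $A$. The next lemma turns the packing condition into one measure that serves all admissible pairs.

**Lemma 4.2.** *Suppose $\tau\ge\delta^{-2}$ and $\tau$ satisfies the packing condition. For each $n$ there is a measure $w$ such that every $n$-admissible pair $(\varepsilon,\delta)$ satisfies*
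$$\rho_\varepsilon\le\delta w,\qquad w(\mathcal S)\le20(1+1/\kappa)\,n\delta.$$

*Proof.* Assume an admissible pair exists. Every such pair has $1/\delta\le\sqrt n\le n\delta$. Consider the integers $l\ge0$ for which some admissible pair has $1/\delta\ge2^l$. All of them satisfy $2^l\le\sqrt n$. For each, let $e_l$ be the infimum of $\varepsilon$ over those pairs. An *$l$-block* is a set of measure greater than $e_l$, and its *value* is $2^l$.

Fix an admissible $(\varepsilon,\delta)$. We claim that finitely many disjoint blocks have total value at most $Q=(4+5/\kappa)n\delta$. At most four blocks have measure at least $1/4$, and they contribute at most $4n\delta$. The others can be collected greedily into at most five groups, each of measure less than $1/2$. Apply $(*)$ to each group, with its complement as $A_0$ and $(\varepsilon_0,\delta_0)=(\varepsilon,\delta)$. Each group has value at most $n\delta/\kappa$, which proves the claim. In particular, if some $e_l=0$, then $\mu$ has finite support.

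Let $w$ have the following density with respect to $\mu$:
$$\max_l\frac{2^{l+1}}{\max\{e_l,\mu(\{x\})\}}.$$
Choosing $l$ with $2^l\le1/\delta<2^{l+1}$ shows that $\rho_\varepsilon\le\delta w$.

Partition $\mathcal S$ into sets $\mathcal S_l$ according to the least maximizing $l$. An atom of $\mathcal S_l$ heavier than $e_l$ is an $l$-block of $w$-mass $2^{l+1}$. The rest of $\mathcal S_l$ can be cut into $l$-blocks of measure at most $2e_l$ and a remainder of measure at most $e_l$. Each of these blocks has $w$-mass at most $2^{l+2}$, and the remainder has $w$-mass at most $2^{l+1}$. Hence $w(\mathcal S)\le4Q+4\sqrt n\le4Q+4n\delta$. ∎

*Proof of part 2 of Theorems 3.1 and 3.2.* Replace $\tau$ by $\max\{\tau,\delta^{-2}\log(1/\delta)\}$ in the oblivious case and by $\max\{\tau,\delta^{-2}\}$ in the adaptive case. The hypotheses are preserved. We first find families $\Pi_\varepsilon$ of probability measures, and an algorithm for each horizon $n$, such that
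$$R(\pi,T)=O(n\delta)\quad\text{whenever $T\le n$, $\pi\in\Pi_\varepsilon$ and $(\varepsilon,\delta)$ is $n$-admissible.}\tag{4.6}$$
If no pair is admissible, any algorithm will do.

*Oblivious case.* Let $\Pi_\varepsilon$ consist of the probability measures $\pi\le\rho_\varepsilon$. Take $w$ from Lemma 4.2, and apply Theorem 4.1 with $\nu=w/w(\mathcal S)$ and $H=\lceil\max\{w(\mathcal S),\sqrt{n\log n}\}\rceil$. An admissible pair has $\log n=\log(n\delta^2)+2\log(1/\delta)\le3n\delta^2$, so $H=O(n\delta)$. For $\pi\in\Pi_\varepsilon$ we can take $G=\delta w(\mathcal S)\le\delta H$. This proves (4.6).

*Adaptive case.* The covering condition forces every $N(\varepsilon)$ to be finite. Let $\Pi_\varepsilon$ consist of the point masses at the $N(\varepsilon)$ heaviest atoms. Let $v_j$ be the supremum of $1/\delta$ over admissible pairs with $N(\varepsilon)\ge j$, or 0 if there are none.

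The covering condition gives $v_1\sum_{j\ge2}v_j\le n/\kappa$. Every admissible pair has $1/\delta\le v_1\le\sqrt n\le n\delta$, so $\sum_jv_j\le(1+1/\kappa)n\delta$. The nonzero $v_j$ exceed 1, so there are finitely many. Lemma 4.1, applied to the corresponding atoms, proves (4.6).

*Removing the horizon.* For $n=1,2,4,\dots$, run a fresh copy of the horizon-$n$ algorithm in trials $n,\dots,2n-1$. Let $T\ge\tau(\varepsilon,\delta)$ and $\pi\in\Pi_\varepsilon$. For $n\le T$, put $\delta^{(n)}=(T/n)^{1/\beta}\delta$.

If $\delta^{(n)}\le\bar\delta$, regularity makes $(\varepsilon,\delta^{(n)})$ $n$-admissible, so that stage contributes $O(n\delta^{(n)})$ to $R(\pi,T)$. Otherwise it contributes at most $n\le320\,n\delta^{(n)}$. Summing over powers of two,
$$R(\pi,T)\le O(\delta T)\sum_{n\le T}(n/T)^{1-1/\beta}\le C'\delta T,$$
where $C'\ge1$ depends only on $\beta$ and $\kappa$.

In both cases, every set of measure greater than $\varepsilon$ carries a member of $\Pi_\varepsilon$. Hence $\mu\{x:R(x,T)\ge2C'\delta T\}\le\varepsilon$. Replacing $\delta$ by $\delta/(2C')$ finishes the proof. ∎

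## 5 Non-existence of faster algorithms

### 5.1 Oblivious adversaries

*Proof of Theorem 3.1, part 1.* We follow [12]. Take disjoint sets $A_i$ with $\mu(A_i)>\varepsilon_i$, and let $T=\lceil\max_i\tau(\varepsilon_i,\delta_i)\rceil$. We may assume $\delta_0$ is the smallest $\delta_i$, since moving the smallest one to position 0 cannot decrease the right side of $(*)$. Put $\Delta_i=4\delta_i$.

We use Bernoulli costs that are independent across trials and constant on each $A_i$ and on the rest of $\mathcal S$. In instance 0 the mean is $\frac12+\Delta_i$ on $A_i$ for $i\ge1$, and $\frac12$ elsewhere. Instance $i$ changes the mean on $A_i$ to $\frac12-\Delta_i$. Let $T_i$ count the plays in $A_i$.

The guarantee must hold for some point of $A_0$ in instance 0, and for some point of $A_i$ in instance $i$. Therefore
$$\sum_{i\ge1}\Delta_i\mathbf E_0T_i<\delta_0T,\qquad\Delta_i(T-\mathbf E_iT_i)<\delta_iT.$$
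So $\mathbf E_0T_i<T/4$ and $\mathbf E_iT_i>3T/4$. The two laws of the transcript are thus at total variation distance at least $1/2$. By Pinsker's inequality their relative entropy is at least $1/2$, and by the chain rule it is at most $17\Delta_i^2\mathbf E_0T_i$.

It follows that $\delta_0T>\sum_{i\ge1}1/(136\,\delta_i)$. Since $T\le2\max_i\tau(\varepsilon_i,\delta_i)$, we obtain $(*)$ with $\kappa=1/272$. ∎

### 5.2 Adaptive adversaries

An oblivious adversary forces the algorithm to examine one point of each large set. An adaptive adversary can make that examination say nothing about the remaining points.

*Proof of Theorem 3.2, part 1.* Take a list with $N(\varepsilon_i)>i$ for $0\le i\le m$. Put $T=\lceil\max_i\tau(\varepsilon_i/16,\delta_i)\rceil$ and $\delta_*=\min_i\delta_i$.

**The cells.** Let $E$ consist of the even-numbered atoms and half of the atomless part. Then $\mu(E)\le1/2$. Fix $i\ge1$ and put $j=\lceil i/2\rceil$. Deleting any $j-1$ points from $E$ leaves measure at least
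$$\tfrac12(1-\mu_1-\dots-\mu_{2j-1})>\varepsilon_i/2.$$
Take sufficiently many atoms of $E$, and cut its atomless part into sufficiently small pieces. We obtain a finite family of disjoint *cells* in $E$ such that, for each $1\le i\le m$,
$$\text{removing fewer than $\lceil i/2\rceil$ cells leaves cells of total measure greater than $\varepsilon_i/2$.}\tag{5.1}$$

**The adversary.** Give each cell $s$ a gap $\Delta_s\in[0,1/20]$ and a sign $\sigma_s\in\{-1,1\}$. All cells are initially *on*. In each trial, draw a fresh Bernoulli cost for each cell, and one for the set outside the cells. The mean is $\frac12+\Delta_s(1+2\sigma_s)$ on a cell $s$ that is on, and $\frac12$ everywhere else. After each play in a cell $s$ that is on, switch it off permanently with probability $400\Delta_s^2$.

Choose the signs independently and uniformly. Let $n_s$ be the expected number of plays in $s$ while it is on, through trial $T$. The probability that $s$ is switched off by then is $q_s=400\Delta_s^2n_s$.

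For a fixed seed of the algorithm this probability is a polynomial in the vector $\Delta$, so $q_s$ is continuous by dominated convergence. Apply Brouwer's theorem to the map that sends each $\Delta_s$ to $\Delta_s+\frac18-q_s$, truncated to $[0,1/20]$. Since $q_s=0$ when $\Delta_s=0$, a fixed point satisfies
$$q_s\le1/8\ \text{ for all }s,\qquad q_s=1/8\ \text{ if }\Delta_s<1/20.\tag{5.2}$$
Use these gaps from now on. Let $R_0(\sigma)$ be the regret at time $T$, for fixed signs, relative to a strategy outside the cells. Those strategies have measure at least $1/2$, so
$$R_0(\sigma)<\delta_*T\quad\text{for every }\sigma.\tag{5.3}$$

**Claim 5.1.** $\mathbf E_\sigma R_0(\sigma)\ge\frac12\sum_s\Delta_sn_s$.

*Proof.* Fix $s$. Let $g$ be the conditional mean of $\sigma_s$ given the algorithm's seed, its observations and the switching events so far. It changes only when $s$ is played while on.

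At such a play, the observed bit has conditional variance at least $1/5$, and its conditional covariance with $\sigma_s$ lies in $[0,2\Delta_s]$. The martingale increment of $g$ therefore has variance at most $5(2\Delta_s)^2=20\Delta_s^2$. So the play changes $g^2\mathbf 1\{s\text{ is on}\}$ by at most $20\Delta_s^2-400\Delta_s^2g^2$ in expectation.

This quantity starts at zero and is never negative. Summing over the plays of $s$ while it is on, with $g$ evaluated just before each play, gives $\mathbf E\sum g^2\le n_s/20$. (If $\Delta_s=0$, then $g$ stays zero.) By Cauchy–Schwarz, $\mathbf E\sum|g|\le n_s/4$. Each such play contributes $\Delta_s(1+2g)$ to the regret in conditional expectation, and the claim follows. ∎

**Claim 5.2.** *For each $i\ge1$, at least $\lceil i/2\rceil$ cells have $\Delta_s<16\delta_i$.*

*Proof.* By (5.3) and Claim 5.1, the variable $\delta_*T-R_0(\sigma)$ is nonnegative with mean at most $\delta_*T$. Hence $R_0(\sigma)\ge-7\delta_*T$ with probability at least $7/8$.

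Fix a cell with $\Delta_s\ge16\delta_i$. By (5.2) and Markov's inequality, with probability at least $3/4$ over $\sigma$, the conditional probability that $s$ is switched off is at most $1/2$. Also $\sigma_s=-1$ with probability $1/2$. All three events occur together with probability at least $1/8$. For such a $\sigma$, every $x$ in cell $s$ has
$$R(x,T)\ge R_0(\sigma)+\Delta_sT/2\ge\delta_iT.$$
For each fixed $\sigma$, the strategies with regret at least $\delta_iT$ have measure at most $\varepsilon_i/16$. Averaging over $\sigma$, the cells with $\Delta_s\ge16\delta_i$ have total measure at most $\varepsilon_i/2$. Now apply (5.1). ∎

Sort $\delta_1,\dots,\delta_m$ as $\delta_{(1)}\le\dots\le\delta_{(m)}$. Among the $l$ smallest values, one has original index at least $l$. By Claim 5.2, the $\lceil l/2\rceil$-th smallest gap is therefore less than $16\delta_{(l)}\le1/20$. Each gap is used for at most two values of $l$. Combining this with (5.3), Claim 5.1 and (5.2) gives

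$$\delta_0T>\frac12\sum_s\Delta_sn_s\ge\sum_{s:\,\Delta_s<1/20}\frac1{6400\,\Delta_s}\ge\frac1{204800}\sum_{i=1}^m\frac1{\delta_i}.$$

Since $T\le2\max_i\tau(\varepsilon_i/16,\delta_i)$, the covering condition holds with $\kappa=2^{-19}$. ∎
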